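\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hpc}{\mathcal{H}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\her}{\widehat{\mathrm{er}}}
\newcommand{\vcdim}{\mathrm{VC}(\mathcal{H})}
\newcommand{\risk}{\mathcal{E}(n,P)}

\title{A short proof of the agnostic universal rates of ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{HX25} proved a \emph{trichotomy} for empirical risk minimization (ERM) in agnostic binary classification. The universal rate of its excess risk is $e^{-n}$ for finite classes, $o(n^{-1/2})$ for infinite classes of finite VC dimension, and arbitrarily slow otherwise.

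We give a short proof of this theorem starting from Hoeffding's inequality and Sauer's lemma. For the $o(n^{-1/2})$ upper bound, we bound the rescaled excess risk by an increment of a monotone function, and use Lindeberg's replacement argument to show that this function barely depends on the sample size. No covering numbers, entropy integrals, concentration inequalities for suprema, or localization are needed. One construction gives both lower bounds for infinite classes. The proof also shows that for a VC class, $\sqrt n$ times the excess risk is summable over geometric scales of $n$, with a bound that does not depend on the distribution.
\end{abstract}

\section{Introduction}

A PAC bound must hold for the worst distribution at each sample size. In the universal learning model of \citet{BHMvHY21}, the distribution is fixed first, and one asks how quickly the error falls as the sample grows. \citet{HX24} answered this question for ERM in the realizable setting, and \citet{HX25} answered it in the agnostic setting. In the latter case the answer depends only on whether the class is finite and whether its VC dimension is finite.

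The known proof is much heavier than this statement. Its upper bound for VC classes rests on a sharpened uniform Bernstein inequality, which draws on several major results of empirical process theory. Its lower bounds use two kinds of infinite combinatorial sequences, each with its own distribution and analysis. This leads to the question we address.

\begin{question}
Does the agnostic trichotomy for ERM follow from the elementary part of VC theory?
\end{question}

We show that it does. The elementary VC bound loses a factor $\sqrt{\log n}$, which seems fatal when the goal is $o(n^{-1/2})$. We therefore use elementary bounds only to compare two sample sizes with each other. The error in that comparison is a negative power of $n$, so logarithms do no harm.

\subsection{Notations and preliminaries}

Let $\hpc\subseteq\{0,1\}^{\mathcal X}$ be a concept class and $P$ a distribution on $\mathcal X\times\{0,1\}$. Write $\er_P(h):=P\{(x,y):h(x)\ne y\}$, and let $\her_S(h)$ be the fraction of a sample $S$ that $h$ misclassifies. An \emph{ERM algorithm} maps $S_n\sim P^n$ to a minimizer $\hat h_n\in\hpc$ of $\her_{S_n}$, with any rule for ties. A class \emph{shatters} a finite set if it realizes every labeling of that set, and $\vcdim$ is the supremum of the sizes of the sets that $\hpc$ shatters. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

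As in the proof of \citet{HX25}, classes and algorithms satisfy the usual measurability conditions. For the class, it suffices that $\hpc$ be image admissible Suslin \citep[see][]{HM26}. This serves only to make the expectations below well defined. The next two definitions restate those of \citet{HX25}.

\begin{definition}[\textbf{Excess risk}]
Put $\Delta(h):=\er_P(h)-\inf_{g\in\hpc}\er_P(g)$. The \underline{excess risk} of an ERM algorithm is $\risk:=\E[\Delta(\hat h_n)]$.
\end{definition}

\begin{definition}[\textbf{Agnostic universal learning by ERM}]
\label{def:rates}
We say that $\hpc$
\begin{itemize}
\item has \underline{exact rate $e^{-n}$} if for each $P$ there are $C,c>0$ with $\risk\le Ce^{-cn}$ for all $n$ and all ERM algorithms, while for some $P$, some ERM algorithm and some $C,c>0$ we have $\risk\ge Ce^{-cn}$ infinitely often;
\item has \underline{exact rate $o(n^{-1/2})$} if $\risk=o(n^{-1/2})$ for each $P$ and each ERM algorithm, while for each $T(n)=o(n^{-1/2})$, some $P$ and some ERM algorithm give $\risk\ge T(n)$ infinitely often;
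\item requires \underline{at least arbitrarily slow rates} if for each $R(n)\to0$, some $P$, some ERM algorithm and some $C,c>0$ give $\risk\ge CR(cn)$ infinitely often.
\end{itemize}
\end{definition}

\subsection{Related works}

\textbf{Excess risk of ERM.} The argument of \citet{VC71} gives excess risk $O(\sqrt{\log(n)/n})$ for VC classes, and chaining over covers removes the logarithm \citep{Dud78,Tal94,Hau95}. Chaining also proves that VC classes are Donsker \citep{Dud78}, which offers another route to rates below $n^{-1/2}$. \citet{Kol06} obtains excess risk $o_P(n^{-1/2})$ for Donsker classes when the set of near-minimizers has vanishing diameter, and develops further bounds for multiple minimizers; see also \citet{CR06}. That route needs the Donsker theorem together with control of the distance from $\hat h_n$ to the optimal classifiers. Our proof needs neither, and it is the same whether the class has one risk minimizer, many, or none.

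\medskip\noindent\textbf{Universal learning.} Lower bounds built from blocks of rapidly decreasing mass appear in \citet{Dev82}, \citet{AL98} and \citet{BHMvHY21}. The nested subclasses in our lower bound are a form of the eluder and VC-eluder sequences of \citet{HX24}. We build them together with the distribution, and analyze both cases by the affinity argument of \citet{LeC73} and \citet{Ass83}. \citet{HM26} determine the optimal agnostic universal rates over all learners, for which the classification differs from that for ERM. Our treatment of finite classes is the standard one, with the same one-point distribution as theirs.

\medskip\noindent\textbf{Invariance principles.} The replacement method is due to \citet{Lin22}. \citet{Cha05} combined it with a soft maximum, and \citet{CCK13} treat maxima of sums of random vectors. Lemma~\ref{lem:lindeberg} is a simple instance of that technique. \citet{CCK14} pass to infinite classes using covers and entropy bounds. Penalized suprema are also familiar in the analysis of ERM, for example as the offset complexities of \citet{LRS15}. What we believe to be new is the comparison of such suprema across sample sizes, and the deduction of the $o(n^{-1/2})$ rate from their monotonicity in the penalty.

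\section{Main Results}
\label{sec:main}

We prove the main theorem of \citet{HX25}. It is stated there for $|\hpc|\ge3$, but two concepts suffice.

\begin{theorem}[\textbf{Agnostic universal rates for ERM}]
\label{thm:main}
Let $|\hpc|\ge2$. In the sense of Definition~\ref{def:rates},
\begin{itemize}
\item $\hpc$ has exact rate $e^{-n}$ if and only if $|\hpc|<\infty$;
\item $\hpc$ has exact rate $o(n^{-1/2})$ if and only if $|\hpc|=\infty$ and $\vcdim<\infty$;
\item $\hpc$ requires at least arbitrarily slow rates if and only if $\vcdim=\infty$.
\end{itemize}
\end{theorem}

The hardest part is the upper bound in the second item. Our proof of it studies the function
\[
\Phi_n(t):=\E\sup_{h\in\hpc}\Big[\sqrt n\,\big(\er_P(h)-\her_{S_n}(h)\big)-t\,\Delta(h)\Big],\qquad t\ge0.
\]
It is non-increasing in $t$. It is also nonnegative, since moving the expectation inside the supremum gives $\sup_h(-t\Delta(h))=0$. The one further fact we need is that it changes little with $n$.

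\begin{proposition}[\textbf{Comparison of sample sizes}]
\label{prop:compare}
If $1\le d:=\vcdim<\infty$, then for every $P$, all $n\ge m\ge1$ and all $t\ge0$,
\[
|\Phi_n(t)-\Phi_m(t)|\lesssim d^{3/2}m^{-1/7}.
\]
\end{proposition}

This yields a little more than Theorem~\ref{thm:main} asks for.

\begin{corollary}[\textbf{Summable learning curves}]
\label{cor:sum}
If $1\le d:=\vcdim<\infty$, then for every $P$ and every ERM algorithm,
\[
\sum_{j\ge0}\ \max_{4^j\le n<4^{j+1}}\sqrt n\,\risk\lesssim d^{3/2}.
\]
\end{corollary}

For example, the excess risk over an infinite VC class can exceed $1/(\sqrt n\log n)$ infinitely often, but never for all large $n$. Table~\ref{tab:tools} compares the two proofs of Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{2.6cm}|p{7.4cm}|p{4.6cm}|}
\hline
Step & \citet{HX25} & This paper\\
\hline
Upper bound for VC classes & Covering numbers \citep{Hau95}, a local entropy integral \citep{vdVW11}, concentration of suprema \citep{Bou02}, the sharp uniform bound \citep{Tal94}, peeling, compactness and localization & Sauer's lemma, resampling, a Taylor expansion and monotonicity\\
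\hline
Lower bounds for infinite classes & Two constructions, using two lemmas of \citet{HX24}, a sequence lemma of \citet{BHMvHY21} and the inequality of \citet{Slu77} & One construction, using the pigeonhole principle and Cauchy--Schwarz\\
\hline
\end{tabular}
\caption{The tools used in the two proofs of the trichotomy.}
\label{tab:tools}
\end{table}

\section{Target-independent rates}
\label{sec:rates}

We derive Theorem~\ref{thm:main} from three lemmas. Appendix~\ref{app:proofs} contains the two proofs that take more than a few lines, those of Lemma~\ref{lem:lower} and Proposition~\ref{prop:compare}. Appendix~\ref{app:tech} records the textbook facts we use.

\begin{lemma}[\textbf{Finite classes}]
\label{lem:finite}
If $2\le|\hpc|<\infty$, then $\hpc$ has exact rate $e^{-n}$.
\end{lemma}

\begin{proof}
Take $h^*\in\hpc$ with $\Delta(h^*)=0$. ERM can return $h$ only if $\her_{S_n}(h)\le\her_{S_n}(h^*)$, so Hoeffding's inequality gives $\risk\le\sum_{h:\Delta(h)>0}e^{-n\Delta(h)^2/2}$. For the lower bound, take a point $x$ where two concepts differ, and give $(x,1)$ mass $2/3$ and $(x,0)$ mass $1/3$. With probability $3^{-n}$ all observed labels are $0$, and then $\Delta(\hat h_n)=1/3$. Hence $\risk\ge3^{-n-1}$.
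\end{proof}

\begin{lemma}[\textbf{Lower bounds for infinite classes}]
\label{lem:lower}
Suppose that either
\[
\text{(a) }\ |\hpc|=\infty\ \text{ and }\ s(n):=1,\qquad\text{or}\qquad\text{(b) }\ \vcdim=\infty\ \text{ and }\ s(n):=n.
\]
Then for each $r(n)\to0$, there are a distribution $P$ and an ERM algorithm with $\risk\ge r(n)\sqrt{s(n)/n}$ for infinitely many $n$.
\end{lemma}

The idea is to take a shattered set of $s(n)$ points and give their labels a bias of order $\sqrt{s(n)/n}$, which $n$ examples cannot reliably detect. We stack infinitely many such blocks. The mass of each block is fixed up to a factor of two before its sample size $n$ is chosen, so we can make $r(n)$ much smaller than that mass.

\begin{lemma}[\textbf{Upper bound for VC classes}]
\label{lem:upper}
If $1\le\vcdim<\infty$, then $\risk=o(n^{-1/2})$ for every $P$ and every ERM algorithm.
\end{lemma}

\begin{proof}
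At $t=\sqrt n$, the bracket defining $\Phi_n(t)$ equals $\sqrt n\,(\inf_{g\in\hpc}\er_P(g)-\her_{S_n}(h))$, so $\hat h_n$ maximizes it. Lowering $t$ to $\sqrt n/2$ raises the bracket at $\hat h_n$ by $\frac{\sqrt n}{2}\Delta(\hat h_n)$, and so raises the supremum by at least this much. Taking expectations,
\begin{equation}
\label{eq:increment}
\tfrac12\sqrt n\,\risk\le\Phi_n(\sqrt n/2)-\Phi_n(\sqrt n).
\end{equation}
By Proposition~\ref{prop:compare}, $\Phi_n$ converges uniformly on $[0,\infty)$ to a real-valued function $\Phi$. This function is nonnegative and non-increasing, so it has a finite limit at infinity. Both terms on the right of \eqref{eq:increment} tend to that limit, so their difference tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency in the first item is Lemma~\ref{lem:finite}. In the second item it follows from Lemma~\ref{lem:upper} and from Lemma~\ref{lem:lower}(a) with $r(n)=\sqrt n\,T(n)$. In the third it follows from Lemma~\ref{lem:lower}(b) with $r=R$.

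Every class satisfies one of the three conditions, so necessity follows once the three rates are seen to exclude one another. Rate $e^{-n}$ is incompatible with the other two, by taking $T(n)=R(n)=1/n$. Rate $o(n^{-1/2})$ is incompatible with arbitrarily slow rates, by taking $R(n)=n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
Proposition~\ref{prop:compare} gives $\sup_t|\Phi_n(t)-\Phi(t)|\le Cd^{3/2}n^{-1/7}$ for an absolute constant $C$. For $4^j\le n<4^{j+1}$, the right side of \eqref{eq:increment} is therefore at most
\[
\Phi(2^{j-1})-\Phi(2^{j+1})+2Cd^{3/2}4^{-j/7}.
\]
The differences telescope to at most $2\Phi(0)$, and $\Phi(0)\le\Phi_1(0)+Cd^{3/2}\le1+Cd^{3/2}$. The remaining terms form a geometric series.
\end{proof}

\section{Conclusion and Future Work}

We have proved the agnostic trichotomy for ERM by elementary means. The only sum over scales in the proof of the upper bound is a geometric series over doublings of the sample size. The price is a loose dependence on the VC dimension. This is irrelevant to universal rates, but it would be interesting to know whether $d^{3/2}$ can be replaced by $\sqrt d$ in Corollary~\ref{cor:sum}. \citet{HX25} also state separate theorems on target-dependent and Bayes-dependent rates, which we have not considered here.

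\appendix

\section{Missing proofs from Sections~\ref{sec:main} and~\ref{sec:rates}}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Call a subclass of $\hpc$ \emph{large} if it is infinite in case (a), or if it has infinite VC dimension in case (b). A large class shatters a set of size $s(n)$ for every $n$. Moreover, if a large class is split into finitely many parts, then some part is large. This is clear in case (a). In case (b), suppose that each of $\ell$ parts has VC dimension less than $D$. Cut a shattered set of size $\ell D$ into $\ell$ pieces of size $D$, and give the $i$-th piece a labeling that the $i$-th part misses. No part realizes the combined labeling, a contradiction.

\medskip\noindent\emph{The distribution.} Start from $V_0=\hpc$, $n_0=0$ and $q_1=1$. At stage $k\ge1$, choose $n_k>n_{k-1}$ with $r(n_k)\le q_k/64$, and choose a set $A_k$ of size $s_k:=s(n_k)$ shattered by $V_{k-1}$. Split $V_{k-1}$ according to the labels on $A_k$. Let $V_k$ be a large part, and define $f$ on $A_k$ to be its labeling. The sets $A_k$ are disjoint, because all of $V_{k-1}$ agrees with $f$ on the earlier ones. Put
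\[
q_{k+1}:=\frac{q_k}{4n_k},\qquad p_k:=q_k-q_{k+1},\qquad \epsilon_k:=\frac12\sqrt{\frac{s_k}{n_k}},\qquad w_k:=\frac{p_k\epsilon_k}{s_k}.
\]
Then $\sum_kp_k=1$. Since $q_k/2\le p_k\le q_k$ and $s_k\le n_k$, we also have $q_{k+1}\le w_k\le q_k/s_k$.

Let $P$ give each $x\in A_k$ mass $p_k/s_k$, and label it $f(x)$ with probability $(1+\epsilon_k)/2$. Disagreeing with $f$ at $x$ adds $w_k$ to the error rate. Members of $V_k$ agree with $f$ outside a set of mass $q_{k+1}\to0$, so $\inf_{h\in\hpc}\er_P(h)=\er_P(f)$. Hence
\[
\Delta(h)=\sum_{k\ge1}w_k\,\big|\{x\in A_k:h(x)\ne f(x)\}\big|.
\]

\medskip\noindent\emph{The algorithm.} Fix $k$, and write $n=n_k$ and $Z=(A_1\cup\dots\cup A_k)\times\{0,1\}$. For $S\in Z^n$, let $B(S)$ be the set of $x\in A_k$ such that $(x,1-f(x))$ occurs in $S$ at least as often as $(x,f(x))$. We claim that some empirical minimizer $h$ has $\Delta(h)\ge w_k|B(S)|$.

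Take any empirical minimizer $g$. If $g$ differs from $f$ on some $A_j$ with $j<k$, then $\Delta(g)\ge w_j\ge q_k\ge w_ks_k$, and $h=g$ works. Otherwise, use shattering to choose $h\in V_{k-1}$ whose disagreements with $f$ in $A_k$ are exactly $B(S)$. It agrees with $g$ on the earlier blocks and predicts a most frequent label at each point of $A_k$. So it is also an empirical minimizer, which proves the claim. Let the algorithm return such an $h$ on these samples, for every $k$, and follow any ERM rule on all other samples.

\medskip\noindent\emph{The probability of a wrong label.} Fix $x\in A_k$ and let $E=\{S\in Z^n:x\in B(S)\}$. Let $z\mapsto z'$ exchange $(x,0)$ with $(x,1)$ and fix all other examples, and apply it to samples entry by entry. For every $S\in Z^n$, at least one of $S$ and $S'$ lies in $E$. By symmetry and Cauchy--Schwarz,
\[
\Big(\sum_{z\in Z}\sqrt{P(z)P(z')}\Big)^{n}=\sum_{S\in Z^n}\sqrt{P^n(S)P^n(S')}\le2\sum_{S\in E}\sqrt{P^n(S)P^n(S')}\le2\sqrt{P^n(E)}.
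\]
The sum over $z$ equals
\[
1-q_{k+1}-\frac{p_k}{s_k}\Big(1-\sqrt{1-\epsilon_k^2}\Big)\ \ge\ 1-q_{k+1}-\frac{\epsilon_k^2}{s_k}\ \ge\ 1-\frac1{2n}.
\]
Its $n$-th power is at least $1/2$, so $P^n(E)\ge1/16$. Summing over $x\in A_k$, we obtain for every $k$
\[
\mathcal E(n_k,P)\ge\frac{s_kw_k}{16}=\frac{p_k\epsilon_k}{16}\ge\frac{q_k}{64}\sqrt{\frac{s_k}{n_k}}\ge r(n_k)\sqrt{\frac{s_k}{n_k}}.\qedhere
\]
\end{proof}

To prove Proposition~\ref{prop:compare}, we first compare sample sizes for a maximum of finitely many sums.

\begin{lemma}[\textbf{Lindeberg replacement}]
\label{lem:lindeberg}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ mean-zero random vectors in $[-1,1]^N$, let $b\in\mathbb R^N$, and put $a_k:=\E\max_{j\le N}\big(k^{-1/2}\sum_{i\le k}\xi_{ij}-b_j\big)$. Then for all $n\ge m\ge1$,
\[
|a_n-a_m|\lesssim m^{-1/6}\log^{3/2}(2N).
\]
\end{lemma}

\begin{proof}
Let $\gamma_1,\gamma_2,\dots$ be centered Gaussian vectors with the covariance of $\xi_1$, independent of each other and of the $\xi_i$. The law of $k^{-1/2}\sum_{i\le k}\gamma_i$ does not depend on $k$. So it suffices to show that replacing every $\xi_i$ by $\gamma_i$ changes $a_k$ by $\lesssim k^{-1/6}\log^{3/2}(2N)$.

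For $\beta>0$, the function $F(y):=\beta^{-1}\log\sum_je^{\beta(y_j-b_j)}$ is within $\beta^{-1}\log N$ of $\max_j(y_j-b_j)$. Differentiating gives
\[
\Big|\frac{\mathrm d^3}{\mathrm du^3}F(y+uv)\Big|=\beta^2\,\big|\E(v_J-\E v_J)^3\big|\le8\beta^2\|v\|_\infty^3,
\]
where the random index $J$ equals $j$ with probability proportional to $e^{\beta(y_j+uv_j-b_j)}$.

Replace the summands $\xi_i/\sqrt k$ by $\gamma_i/\sqrt k$ one at a time. At each step, expand $F$ to second order around the sum of the other $k-1$ summands. That sum is independent of $\xi_i$ and $\gamma_i$, which have the same mean and covariance. The two Taylor polynomials therefore have the same expectation. The remainders contribute
\[
\lesssim\beta^2k^{-3/2}\big(1+\E\|\gamma_1\|_\infty^3\big)\lesssim\beta^2k^{-3/2}\log^{3/2}(2N),
\]
by Lemma~\ref{lem:max}, since each coordinate of $\gamma_1$ has variance at most $1$. The total change in $a_k$ is thus $\lesssim\beta^{-1}\log N+\beta^2k^{-1/2}\log^{3/2}(2N)$. Take $\beta=k^{1/6}$.
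\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
We may assume $m\le n\le2m$. The general case follows by passing through $m,2m,4m,\dots$ and summing a geometric series.

We draw samples of both sizes from one finite pool. Let $M=n^3$ and $U\sim P^M$. For $k\in\{m,n\}$, let $W$ consist of $k$ uniform draws with replacement from $U$, and define
\[
\Psi_k(U):=\E\Big[\sup_{h\in\hpc}\Big(\sqrt k\,\big(\her_U(h)-\her_W(h)\big)-t\Delta(h)\Big)\,\Big|\,U\Big].
\]

First we compare $\E\Psi_k(U)$ with $\Phi_k(t)$. Replacing $\her_U$ by $\er_P$ changes the supremum by at most $\sqrt k\sup_h|\her_U(h)-\er_P(h)|$. The new supremum depends only on $W$, and it lies in $[-\sqrt k,\sqrt k]$ because $\inf_h\Delta(h)=0$. The probability that two draws use the same index of $U$ is at most $k^2/(2M)$. Conditionally on distinct indices, $W$ has law $P^k$. With Lemma~\ref{lem:vc}, this gives
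\begin{equation}
\label{eq:pool}
|\E\Psi_k(U)-\Phi_k(t)|\lesssim\sqrt{\frac{kd\log(2M)}{M}}+\frac{k^{5/2}}{M}\lesssim\sqrt{\frac dn}.
\end{equation}

Next fix $U$ and group the concepts by their labels on $U$. By Sauer's lemma there are $N\le(M+1)^d$ groups. Let $h_j$ be a member of group $j$, and let $b_j$ be the infimum of $t\Delta$ over that group. Then $\Psi_k(U)$ is exactly the quantity $a_k$ of Lemma~\ref{lem:lindeberg} for
\[
\xi_{ij}:=\her_U(h_j)-\mathbf 1\{h_j\text{ misclassifies the $i$-th draw}\}.
\]
Neither $b$ nor the law of $\xi_1$ depends on $k$. Since $M\le8m^3$, the lemma gives
\[
|\Psi_n(U)-\Psi_m(U)|\lesssim m^{-1/6}\big(d\log(2m)\big)^{3/2}\lesssim d^{3/2}m^{-1/7}.
\]
Average over $U$ and apply \eqref{eq:pool} for $k=m$ and $k=n$.
\end{proof}

\section{Technical Lemmas}
\label{app:tech}

All four lemmas below are classical. We quote the first two and derive the other two for completeness.

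\begin{lemma}[\textbf{\citealp{Hoe63}}]
If $Y_1,\dots,Y_n$ are independent with values in $[-1,1]$, then $\Prob\big(\sum_i(Y_i-\E Y_i)\ge u\sqrt n\big)\le e^{-u^2/2}$ for all $u\ge0$.
\end{lemma}

\begin{lemma}[\textbf{\citealp{Sau72}}]
A class of VC dimension $d<\infty$ realizes at most $(M+1)^d$ labelings of any $M$ points.
\end{lemma}

\begin{lemma}[\textbf{Finite maxima}]
\label{lem:max}
If $\Prob(|Y_j|>u)\le2e^{-u^2/2}$ for all $j\le N$ and $u\ge0$, then $\E\max_j|Y_j|^p\lesssim\log^{p/2}(2N)$ for $p\in\{1,3\}$.
\end{lemma}

\begin{proof}
A union bound gives $\Prob\big(\max_j|Y_j|>\sqrt{2\log(2N)}+u\big)\le e^{-u^2/2}$ for $u\ge0$. Integrate this tail.
\end{proof}

\begin{lemma}[\textbf{The VC bound with its logarithm}]
\label{lem:vc}
If $1\le d:=\vcdim<\infty$ and $U\sim P^M$, then $\E\sup_{h\in\hpc}|\her_U(h)-\er_P(h)|\lesssim\sqrt{d\log(2M)/M}$.
\end{lemma}

\begin{proof}
Let $U'$ be an independent copy of $U$. Let $\ell_i(h)$ and $\ell_i'(h)$ indicate that $h$ errs on the $i$-th example of $U$ and of $U'$, and let $\sigma_i$ be independent uniform signs. By Jensen's inequality and the symmetry of each pair of examples, the expectation is at most
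\[
\E\sup_{h\in\hpc}|\her_U(h)-\her_{U'}(h)|=\frac1{\sqrt M}\,\E\sup_{h\in\hpc}\Big|\frac1{\sqrt M}\sum_{i\le M}\sigma_i\big(\ell_i(h)-\ell_i'(h)\big)\Big|.
\]
Given $U$ and $U'$, Sauer's lemma leaves at most $(2M+1)^d$ distinct normalized sums. Each satisfies the hypothesis of Lemma~\ref{lem:max} by Hoeffding's inequality, and that lemma with $p=1$ completes the proof.
\end{proof}

\end{document}
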